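# Certified Lossless Inverter Grids Near the Flat State: Universal Terminal Responses and a Sharp Decoupling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized certificates for grids of inverter-based resources (IBRs) now account for line loading and reactive power mismatch, but they assert only stability. We ask how a certified grid can behave at its terminals. For droop-controlled inverters and lossless quasi-stationary lines, we show that every stable steady-state response occurs, even with all voltage phasors arbitrarily close to nominal. One planar grid with identical lines and identical voltage droop gains realizes any given compact family of such responses, exactly up to a common scale factor, by changing only its operating point. The construction uses large grids and a small gain margin. We then determine how much margin restores active–reactive decoupling. Suppose that the logarithmic phasors lie within distance $\epsilon$ of nominal, that the terminals are at nominal, and that the certificate survives multiplying the voltage droop gains by $1+\eta$. Then the coupling coefficient is at most $\sqrt{2\epsilon^2/(2\epsilon^2+\eta)}+O(\epsilon)$ for every size and topology. This is asymptotically sharp when $\eta$ is proportional to $\epsilon^2$.

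## I. Introduction

An area of a power grid is usually seen from outside through the sensitivities of a few terminal buses. At the flat state, where all voltage phasors are nominal, these sensitivities have a rigid structure. Active power is related to angles by a Laplacian, reactive power is related to voltage magnitudes by a matrix with nonpositive off-diagonal entries, and the two channels do not interact. This structure underlies decoupled load flow [1], network equivalents [2], and scale-free frequency control [3]. For a fixed network it persists approximately near the flat state. Continuity, however, gives no guarantee that is uniform in the size of the network.

Recent stability certificates dispense with the flat state. Wang, Chatterjee, Geng, Pates and Mallada [4] let each bus divide its inverse voltage droop gain among its lines. They certify stability when each line's share covers a demand set by its loading and its reactive power mismatch. Niehues et al. [5] give a related bus-wise test, and Bačić et al. [6] give a necessary and sufficient centralized criterion. These results concern whether a grid is stable. They do not describe which behaviors a certified grid can have.

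In this paper we determine all steady-state terminal responses of lossless droop-controlled grids that pass the certificate of [4]. They are all the responses compatible with stability (Theorem 1). This remains true for planar grids with identical components and nearly flat states, and the response can be selected by the state alone. The reason is that a line whose share exactly meets its demand transmits perturbations through a $2\times2$ triangular matrix. Loading shears the perturbation and mismatch dilates it. These operations do not commute, so their effects accumulate along a path whose phasors go around a small loop.

Small angles and nearly uniform voltages therefore do not imply decoupling uniformly in network size, even for certified grids. A sufficient gain margin does. For phasors confined to a convex region of size $\epsilon$, with terminals at nominal, the worst-case coupling vanishes as $\epsilon\to0$ exactly when the margin is much larger than $\epsilon^2$. We compute the limiting coupling at the threshold, which depends on the region only through its Cheeger constant (Theorem 2).

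The closest earlier results are synthesis theorems. Every balanced positive semidefinite matrix is the response of a spring network [7], [8], and the single-frequency responses of linear AC circuits are characterized in [9], [10]. Those constructions choose element values to fit the target. Here the elements are fixed and equal, and only the point of linearization varies, subject to a local certificate. Errors of decoupled power flow on a given network are analyzed in [11], whereas our bound contains no network data. Several of our tools are borrowed. Completing the square in each line angle appears in [12] and [6]. Edge-wise transport matrices are familiar from vector bundle Laplacians [13], and motion generated by small loops from nonholonomic control [14]. The potential used for Theorem 2 is a form of continuous max-flow–min-cut duality [15].

Section II collects facts on the reduction of quadratic forms, and Section III sets up the model. Section IV states and proves the two theorems. Section V works out a certified ring in which a reactive injection lowers a voltage, and Section VI concludes.

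## II. Preliminaries

### A. Kron Reduction and Coupling

Each node $i$ carries a vector $z_i=(\phi_i,x_i)\in\mathbb R^2$, which will be its angle and log-voltage deviation. We identify a symmetric matrix $H$ with the form $H(z)=z^\top Hz$. Let $\mathcal R_k$ be the set of positive semidefinite forms on $k$ nodes whose kernel consists exactly of the uniform angle shifts ($\phi$ constant, $x=0$).

Split the nodes into terminals $\mathcal T$ and interior nodes $\mathcal I$. If $H_{\mathcal{II}}\succ0$, the *Kron reduction* of $H$ is

$$R(z_{\mathcal T})=\min_{z_{\mathcal I}}H(z),\qquad R=H_{\mathcal{TT}}-H_{\mathcal{TI}}H_{\mathcal{II}}^{-1}H_{\mathcal{IT}}.$$

Reduction is continuous, preserves inequalities between forms, and can be done in stages. It maps $\mathcal R_n$ into $\mathcal R_k$, where $k=|\mathcal T|\ge1$.

**Definition 1 (Coupling Coefficient).** For $R\in\mathcal R_k$ with $k\geq2$, let

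$$\chi(R)=\max\frac{|\phi^\top R_{\phi x}x|}{\sqrt{R(\phi,0)R(0,x)}}=\max\frac{R(\phi,x)-R(-\phi,x)}{R(\phi,x)+R(-\phi,x)},\tag{1}$$

with maxima over vectors giving nonzero denominators.

The two expressions agree after optimizing the scale of $\phi$. We have $0\le\chi<1$, and $\chi=0$ means exact decoupling. The number $\chi^2$ is the convergence factor of the iteration that alternately solves the angle and voltage equations of $Rz=u$.

### B. Links

Let $\mathbb A$ be the group of matrices

$$T(a,r)=\begin{bmatrix}1&a\\0&r\end{bmatrix},\quad r>0,\qquad T(a',r')\,T(a,r)=T(a+a'r,\;rr').$$

**Definition 2 (Link).** A *link* $(T,W)$ from $z$ to $z'$ is the form

$$(z'-Tz)^\top W^{-1}(z'-Tz),\qquad T\in\mathbb A,\quad W\succ0.$$

We call $T$ its *transport*, $W$ its *compliance*, and $(W^{-1})_{11}$ its *angle stiffness*.

Read backwards, the same form is the link $(T^{-1},T^{-1}WT^{-\top})$, which has the same angle stiffness. Links are invariant under uniform angle shifts. If a sum of links over a connected graph vanishes and one $z_i$ is zero, then all are zero. Such a sum therefore has a positive definite interior block.

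**Lemma 1 (Series Connection).** *Eliminating the node between a link $(T_1,W_1)$ and a following link $(T_2,W_2)$ gives the link $(T_2T_1,\;W_2+T_2W_1T_2^\top)$.*

*Proof.* See Appendix A. ∎

## III. Network Model

We use the small-signal model of [4] on a connected graph with one inverter at each of $n$ buses. A *state* is a choice of phasors $v_i=V_i\angle\theta_i$. Every state is an equilibrium for suitable setpoints.

### A. Inverter Model

Let $\phi_i=\Delta\theta_i$ and $x_i=\Delta\ln V_i$, and let $u_i=(u_i^P,u_i^Q)$ be a change of power setpoints. With positive gains and time constants,

$$\tau_{\omega,i}\ddot\phi_i+\dot\phi_i=k_{p,i}(u_i^P-\Delta P_i),\qquad \tau_{v,i}\dot x_i+x_i=k_{q,i}(u_i^Q-\Delta Q_i).$$

As in [4], $k_{q,i}$ is the gain with respect to $\ln V_i$. For a droop that is linear in $V_i$, it is the slope divided by $V_i$.

### B. Line Model

A lossless line $e=\{i,j\}$ has susceptance $b_e>0$. Put $\theta_e=\theta_i-\theta_j$, $w_e=b_eV_iV_j$ and $c_e=\cos\theta_e$. Its flows are $P_{ij}=w_e\sin\theta_e$ and $Q_{ij}=b_eV_i^2-w_ec_e$. The Jacobian of $(P_{ij},Q_{ij},P_{ji},Q_{ji})$ is symmetric, with form

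$$J_e(z)=w_e\big[c_e(\phi_i-\phi_j)^2+2\sin\theta_e\,(\phi_i-\phi_j)(x_i+x_j)-c_e(x_i+x_j)^2\big]+2b_e(V_i^2x_i^2+V_j^2x_j^2).\tag{2}$$

The normalized mismatch is $q_e=(Q_{ij}-Q_{ji})/w_e=V_i/V_j-V_j/V_i$. When $c_e>0$, put $t_e=\tan\theta_e$, define $\gamma_e$ by $\sinh\gamma_e=c_eq_e$, and define the *demand*

$$d_e^\star=w_e\Big(c_e^{-1}+\sqrt{c_e^{-2}+q_e^2}-\sqrt{4+q_e^2}\Big).\tag{3}$$

The line condition in [4, Theorem 2] reads $\Sigma^2-2\Sigma/c_e\ge q_e^2$, where $\Sigma=\sqrt{4+q_e^2}+d_e/w_e$ and $d_e\ge0$ is the line's share. It is equivalent to $d_e\ge d_e^\star$.

**Lemma 2 (A Passivated Line Is a Link).** *Let $c_e>0$. Then $d_e^\star\ge0$, and the form $h_e:=J_e+d_e^\star(x_i^2+x_j^2)$ satisfies*

$$h_e=w_ec_e\big(\phi_i-\phi_j+t_e(x_i+x_j)\big)^2+\frac{w_e}{c_e}\big(e^{\gamma_e/2}x_i-e^{-\gamma_e/2}x_j\big)^2.\tag{4}$$

*It is a link from $i$ to $j$ with transport $T\big(t_e(1+e^{\gamma_e}),e^{\gamma_e}\big)$. Moreover, $d=d_e^\star$ is the only nonnegative solution of the first equation below, and it satisfies the second:*

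$$c_e=\frac{w_e}{2b_eV_i^2+d}+\frac{w_e}{2b_eV_j^2+d},\qquad e^{\gamma_e}=\frac{2b_eV_i^2+d}{2b_eV_j^2+d}.\tag{5}$$

*Proof.* See Appendix B. ∎

### C. Interconnection Model

The closed loop is $(Y(s)+H)z=u$, where

$$H=\sum_eJ_e+\sum_i\frac{x_i^2}{k_{q,i}},\qquad Y(s)=\bigoplus_i\operatorname{diag}\Big(\frac{s(\tau_{\omega,i}s+1)}{k_{p,i}},\frac{s\tau_{v,i}}{k_{q,i}}\Big).$$

By [6, Theorem 1], it is asymptotically stable modulo uniform angle shifts if and only if $H\in\mathcal R_n$. We then call the grid *stable*. Its *terminal response* is the Kron reduction $R\in\mathcal R_k$ of $H$. If constant setpoint changes are applied at the terminals and their active parts sum to zero, the new steady state satisfies $Rz_{\mathcal T}=u_{\mathcal T}$.

**Definition 3 (Certified Grid).** A grid is *certified with margin* $\eta>0$ if $c_e>0$ on every line and

$$\frac1{k_{q,i}}\ge(1+\eta)\sum_{e\ni i}d_e^\star\quad\text{at every bus.}\tag{6}$$

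Thus the demands can still be met after all voltage droop gains are multiplied by $1+\eta$. A certified grid is stable, because

$$H=\sum_eh_e+\sum_i\Big(\frac1{k_{q,i}}-\sum_{e\ni i}d_e^\star\Big)x_i^2\tag{7}$$

and the coefficients in the last sum are positive. Our constructions have equality in (6), so the shares $d_e=(1+\eta)d_e^\star$ meet the hypotheses of [4, Theorem 2] exactly as stated there.

## IV. Terminal Responses of Certified Grids

### A. Main Results

**Theorem 1 (Universality).** *Fix $k\ge2$, positive numbers $b,k_q,\epsilon$, and a compact set $\mathcal K\subset\mathcal R_k$. There are numbers $\lambda,\eta>0$ and a planar grid of maximum degree four, with $k$ terminals, all susceptances equal to $b$ and all voltage droop gains equal to $k_q$, such that the following holds. For every $R\in\mathcal K$ there is a state at which*

1. *every terminal has $v_i=1$, and every bus has $|\ln V_i|\le\epsilon$ and $|\theta_i|\le\sqrt{2/(bk_q)}$;*
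2. *the grid is certified with margin $\eta$;*
3. *the terminal response equals $\lambda R$.*

Replacing $(b,k_q)$ by $(b/\lambda,\lambda k_q)$ removes the scale factor, and taking $bk_q$ large makes the angles small. The responses of certified grids with states in any given neighborhood of the flat state therefore form exactly the set $\mathcal R_k$. Since the certificate leaves the remaining inverter parameters free, there is also a dynamic consequence.

**Corollary 1 (Certified Twin).** *Take any stable grid with $k\ge2$ buses, certified or not. Fix $\epsilon>0$ and a compact subset of $\{\operatorname{Re}s\ge0\}\setminus\{0\}$. There is a certified planar grid with $k$ terminals and all $|\ln V_i|,|\theta_i|\le\epsilon$ whose transfer matrix $u_{\mathcal T}\mapsto z_{\mathcal T}$ is within $\epsilon$ of that of the given grid on this set.*

*Proof.* See Appendix C. ∎

**Remark 1 (Loading, Mismatch and Cycles Are All Needed).** If all angles are equal, (2) gives $\chi(R)=0$. If all magnitudes are equal, then $\gamma_e=0$, and for a certified grid (4) and (7) give

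$$H(\phi,x)\ge\sum_ew_ec_e(x_i-x_j)^2=H(x,0).$$

Hence $R(\phi,x)\ge R(x,0)$, which fails for some members of $\mathcal R_k$. On a certified tree, minimizing over $\phi$ removes the first square in (4). What remains is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative and a reactive injection lowers no voltage.

We next ask how much margin excludes strong coupling. Let $\Omega\subset\mathbb R^2$ be compact and convex, contain the origin, and have nonempty interior. Put $\rho_i=\ln V_i$, and say that the state *lies in* $\epsilon\Omega$ if every $(\rho_i,\theta_i)$ does. Define

$$g=\sup_\Gamma\frac{\big|\oint_\Gamma\rho\,d\theta\big|}{\operatorname{length}(\Gamma)},\qquad \chi_0=\sqrt{\frac{8g^2\epsilon^2}{8g^2\epsilon^2+\eta}},\tag{8}$$

where $\Gamma$ ranges over closed polygons in $\Omega$, possibly self-intersecting. Note that $0<g<\infty$.

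**Theorem 2 (Sharp Decoupling Threshold).** *There are constants $C,\epsilon_0>0$, depending only on $\Omega$, with the following properties.*

*(a) Let a grid be certified with margin $\eta$ at a state in $\epsilon\Omega$, where $0<\epsilon\le\epsilon_0$. There is a flat-state grid with the same lines and possibly different voltage droop gains, with form $H_0$, such that*

$$|H(z)-H_0(\tilde z)|\le(\chi_0+C\epsilon)\,H_0(\tilde z)\quad\text{for all }z.\tag{9}$$

*Here $\tilde z_i=A_iz_i$ with $A_i\in\mathbb A$ and $\|A_i-I\|\le C\epsilon$, and $A_i=I$ wherever $v_i=1$. If all terminals have $v_i=1$, then $\chi(R)\le\chi_0+C\epsilon$.*

*(b) Let $\chi^*(\epsilon,\eta)$ be the supremum of $\chi(R)$ over the grids in (a) with two or more terminals, all at $v_i=1$. For every $\mu>0$,*

$$\lim_{\epsilon\to0}\chi^*(\epsilon,\mu\epsilon^2)=\sqrt{\frac{8g^2}{8g^2+\mu}}.$$

*The same limit holds for paths with two terminals.*

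Since $\chi^*$ is nonincreasing in $\eta$, it tends to $0$ with $\epsilon$ if and only if $\eta/\epsilon^2\to\infty$. It tends to $1$ if $\eta/\epsilon^2\to0$.

**Remark 2.** For the unit disc, $g=1/2$. The identity $\oint\rho\,d\theta=\frac12\oint(\rho\,d\theta-\theta\,d\rho)$ gives the upper bound, and inscribed regular polygons approach it. In general $1/g$ is the Cheeger constant of $\Omega$, so that $g=2/(2+\sqrt\pi)$ for the box $[-1,1]^2$ [16]. The proofs use only (8).

### B. Proof of Theorem 1

We first approximate the target by a network of ideal links, then build each link from identical lines, and finally remove the error.

*1) Setup.* Dividing $H$ by $b$, we may assume $b=1$ and that each bus has budget $\nu:=1/(bk_q)$. Let $p=2k-1$ and define the terminal coordinates

$$\xi=(x_1,\ \phi_2-\phi_1,\ x_2,\ \dots,\ \phi_k-\phi_{k-1},\ x_k)\in\mathbb R^p.$$

A terminal form that is invariant under uniform angle shifts equals $\xi^\top S\xi$ for a unique symmetric $S$. This identifies $\mathcal R_k$ with the positive definite matrices. Choose $\delta>0$ so that the closed $\delta$-neighborhood $\mathcal K'$ of $\mathcal K$ consists of positive definite matrices. For $S\in\mathcal K'$, let $F=S^{1/2}$ and set $F_{l,2k}=0$.

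*2) An ideal network.* Place *junctions* $(l,m)$ on a cylinder, with $0\le l\le p$ and $m\in\{1,\dots,2k\}$ read cyclically. Terminal $i$ is the junction $(0,2i-1)$. Join neighbors by links

$$\alpha(\phi'-\phi-ax)^2+\beta(x'-x)^2$$

with the following parameters, where $N$ is large.

| Link | $a$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| $(0,m)\to(0,m+1)$ | $0$ for odd $m$, $1$ for even $m$ | $N$ | $1/N$ |
| $(l,m)\to(l,m+1)$, $l\ge1$ | $F_{lm}$ | $2k$ | $1/N$ |
| $(l,1)\to(l+1,1)$ | $0$ | $N$ | $N$ |
| $(l,m)\to(l+1,m)$, $m\ne1$ | $0$ | $1/N$ | $N$ |

The total form is $N\mathcal C+\mathcal F_S+N^{-1}\mathcal N$. All three forms are positive semidefinite, and only $\mathcal F_S$ depends on $S$.

The condition $\mathcal C=0$ says that $\phi_{(0,2i)}=\phi_i$ and $x_{(0,2i)}=\phi_{i+1}-\phi_i$, with $i$ read cyclically. It also says that $x$ is constant on each column and that $\phi$ is constant on column 1. These conditions can be met for any terminal values, and they give $x=\xi_m$ on column $m\le p$. The $2k$ residuals $\phi'-\phi-ax$ in row $l\geq1$ are then free, except that they sum to $-(F\xi)_l$. Hence

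$$\min_{\mathcal C=0}\mathcal F_S=\sum_{l=1}^p(F\xi)_l^2=\xi^\top S\xi.\tag{10}$$

If the terminal values are zero and $\mathcal C+\mathcal F_S=0$, every variable vanishes. So $\mathcal C+\mathcal F_S$ has a positive definite interior block.

We claim that the response tends to $S$ as $N\to\infty$, uniformly on $\mathcal K'$. By compactness it suffices to fix the terminal values and consider a sequence $S_N\to S$. Testing with the minimizer in (10) bounds the upper limit of the minima by $\xi^\top S\xi$. The minimizers are therefore bounded, by the positive definiteness just noted, and their limit points satisfy $\mathcal C=0$. By (10) the lower limit is at least $\xi^\top S\xi$, which proves the claim. Fix $N$ so that the error is at most $\delta/3$.

In rows $0$ and $p$, replace each row link with odd $m$ by two parallel links of half the weight. The form is unchanged, and the graph is now 4-regular and planar. Color $(l,m)$ black if $l+m$ is odd and white otherwise. Every link joins the two colors, and the terminals are black. Read each link from black to white. Its data $(T,W)$ are continuous in $S$, and its angle stiffness does not depend on $S$.

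*3) Generating every transport.* Let $d_1=\nu/4$ and $d_2=3\nu/4$. For $V$ near $1$ and $j=1,2$, define $\vartheta_j\in(0,\pi/2)$ and $r_j$ by

$$\cos\vartheta_j=\frac V{2+d_j}+\frac V{2V^2+d_j},\qquad r_j=\frac{2+d_j}{2V^2+d_j}.\tag{11}$$

By (5), a line from magnitude $1$ to magnitude $V$ with angle $\pm\vartheta_j$ has demand $d_j$ and $e^{\gamma}=r_j$.

At $V=1$ we have $\sec\vartheta_j=1+d_j/2$, so $\vartheta_j\le\sqrt{d_j}$ and $\vartheta_1+\vartheta_2<\sqrt{2\nu}$. Restrict $V$ to a compact neighborhood of $1$ on which the angles are defined, this last inequality holds, and $|\ln V|\le\epsilon$.

A *lap* of level $V$ and sign $\pm$ is a path of four lines with bus magnitudes $1,V,1,V,1$ and line angles $\pm\vartheta_1,\pm\vartheta_2,\mp\vartheta_1,\mp\vartheta_2$. It starts and ends at the phasor $1$, its demands are $d_1,d_2,d_1,d_2$, and its buses satisfy the bounds in item 1. Put

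$$r=r_1/r_2,\qquad \kappa=(1+r_1)\tan\vartheta_1+(r_1+r)\tan\vartheta_2>0.$$

By Lemmas 1 and 2, the lap has transport

$$T_\pm(V)=T(\mp \kappa,r)\,T(\pm \kappa,r)=T\big(\pm \kappa(1-r),\,r^2\big).$$

At $V=1$ this is the identity, and

$$r'(1)=\frac4{2+d_2}-\frac4{2+d_1}\ne0.$$

The derivatives of $T_+$ and $T_-$ at $V=1$, in the two coordinates of $\mathbb A$, are $r'(1)(\mp \kappa,2)$. They are linearly independent. By the inverse function theorem, $(V,V')\mapsto T_-(V')T_+(V)$ has a continuous inverse on a neighborhood of the identity in $\mathbb A$.

Every element of $\mathbb A$ has an $M$th root,

$$T(a,r)^{1/M}=T\Big(a\Big/\sum_{i=0}^{M-1}r^{i/M},\ r^{1/M}\Big).$$

This root is continuous in $(a,r)$ and tends to the identity as $M\to\infty$, uniformly on compact sets. Consequently, all transports in a compact subset of $\mathbb A$ are realized by one fixed number of laps, with levels that depend continuously on the transport.

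*4) Building a link.* Take one link $(T,W)$ of the ideal network, with angle stiffness $\alpha$. Let $(I,W_0)$ be the link of a lap of level $1$ and sign $+$, with angle stiffness $\alpha_0$. Cholesky factorization gives

$$W^{-1}=\alpha\,U^\top U,\qquad W_0^{-1}=\alpha_0\,U_0^\top U_0,\qquad U,U_0\in\mathbb A.$$

Then $B=U^{-1}U_0$ is continuous in $S$, and $BW_0B^\top=(\alpha/\alpha_0)W$.

Let $T_*$ be the transport of a single line from the phasor $1$ to $v_*:=1\angle\vartheta_1(1)$. This line has demand $d_1$. For large $L$, form a *corridor* by concatenating

- laps with total transport $B^{-1}T$;
- $\lceil L\alpha_0/\alpha\rceil$ laps of level $1$ and sign $+$;
- laps with total transport $T_*^{-1}B$;
- the single line to $v_*$.

By step 3, the first and third parts have lengths independent of $S$ and $L$, and states continuous in $S$. By Lemma 1, the corridor reduces to a link with transport $T$ and compliance

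$$\lceil L\alpha_0/\alpha\rceil\,BW_0B^\top+O(1)=LW+O(1).$$

Thus $L$ times its reduced form converges to the ideal link as $L\to\infty$, uniformly on $\mathcal K'$.

*5) Assembly and margin.* Put the black junctions at the phasor $1$ and the white junctions at $v_*$. Replace every link by its corridor, using a common $L$. The resulting graph is planar, has maximum degree four, and does not depend on $S$.

Along each corridor the demands are $d_1,d_2,\dots,d_2,d_1$. They sum to $d_1+d_2=\nu$ at each corridor bus and to $4d_1=\nu$ at each junction. By (7), $H=\sum_eh_e$. Fix $L$ so that $L$ times the terminal response is within $2\delta/3$ of $S$ on $\mathcal K'$.

Now keep all levels and signs, and recompute the angles from (11) with $d_j/(1+\eta)$ in place of $d_j$. This is possible for small $\eta>0$ and only decreases the $\vartheta_j$. Every lap still closes, and all corridors still end at a common phasor. Condition (6) now holds with equality, so items 1 and 2 are satisfied.

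The form $H$ is jointly continuous in $(S,\eta)$, and its interior block is positive definite at $\eta=0$. We can therefore fix $\eta>0$ so that $\Phi(S)$, defined as $L$ times the terminal response, is continuous and satisfies $\|\Phi(S)-S\|\le\delta$ on $\mathcal K'$.

*6) Exact realization.* Let $S_0\in\mathcal K$. The continuous map $S\mapsto S_0+S-\Phi(S)$ sends the closed $\delta$-ball around $S_0$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(S)=S_0$. This proves item 3 with $\lambda=1/L$, or $\lambda=b/L$ before normalization. ∎

### C. Proof of Theorem 2

*1) Setup.* All implied constants depend only on $\Omega$. For a nodal quantity $f$ and a line $e=\{i,j\}$, write $Df=f_i-f_j$ and $\bar f=(f_i+f_j)/2$. Let $\ell_e^2=(D\rho)^2+\theta_e^2$, so that $\ell_e=O(\epsilon)$. Since $q_e=2\sinh D\rho$, Taylor expansion gives

$$\begin{gathered}w_e=b_e(1+O(\epsilon)),\qquad c_e=1+O(\ell_e^2),\qquad t_e=\theta_e+O(\ell_e^3),\\ \gamma_e=2D\rho+O(\ell_e^3),\qquad d_e^\star=b_e\ell_e^2(1+O(\epsilon)).\end{gathered}$$

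By (6) and (7),

$$H=\sum_e\big[h_e+\eta d_e^\star(x_i^2+x_j^2)\big]+\sum_is_ix_i^2\qquad\text{with }s_i\ge0.\tag{12}$$

*2) Change of variables.* For $\zeta\in\Omega$, let

$$f(\zeta)=\inf_\Gamma\Big(\int_\Gamma\rho\,d\theta+g\operatorname{length}(\Gamma)\Big),$$

over polygonal paths in $\Omega$ from $0$ to $\zeta$. Closing a path by a segment and using (8) shows that $f$ is bounded and $f(0)=0$.

Put $f_i=\epsilon^2f(\rho_i/\epsilon,\theta_i/\epsilon)$. The integral of $\rho\,d\theta$ along the segment from bus $j$ to bus $i$ is $\bar\rho\,\theta_e$. Appending the rescaled segment to a path, in either direction, gives $|Df-\bar\rho\,\theta_e|\le g\epsilon\ell_e$. Hence

$$a_e:=4(Df-\bar\rho\,\theta_e)\quad\text{satisfies}\quad|a_e|\le4g\epsilon\ell_e.\tag{13}$$

Define $\tilde z_i=(\psi_i,y_i)$ by

$$y_i=V_i^2x_i,\qquad\psi_i=\phi_i+(2\theta_i-4f_i)y_i.$$

This change of variables has the properties stated in (a). The discrete product rule gives

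$$\begin{aligned}D\phi&=D\psi-(2\theta_e-4Df)\bar y+O(\epsilon)Dy,\\ x_i+x_j&=(2-4\bar\rho+O(\epsilon^2))\bar y+O(\epsilon)Dy.\end{aligned}$$

The terms of (4) and (12) therefore become

$$\begin{aligned}
D\phi+t_e(x_i+x_j)&=D\psi+a_e\bar y+O(\epsilon^2\ell_e)\bar y+O(\epsilon)Dy,\\
e^{\gamma_e/2}x_i-e^{-\gamma_e/2}x_j&=(1+O(\epsilon))Dy+O(\epsilon^2\ell_e)\bar y,\\
\eta d_e^\star(x_i^2+x_j^2)&=(1+O(\epsilon))\,\eta b_e\ell_e^2(y_i^2+y_j^2).
\end{aligned}\tag{14}$$

For the second line, note that its left side equals $e^{-2\bar\rho}(e^{\sigma}y_i-e^{-\sigma}y_j)$ with $\sigma=\gamma_e/2-D\rho=O(\ell_e^3)$.

*3) Line-by-line comparison.* Let $m_e=\ell_e\sqrt{16g^2\epsilon^2+2\eta}$ and

$$h_e^0=b_e\Big[(D\psi)^2+(Dy)^2+\tfrac12m_e^2(y_i^2+y_j^2)\Big],\qquad H_0=\sum_eh_e^0+\sum_is_iV_i^{-4}y_i^2.$$

By (2), $H_0$ is the form of a flat-state grid with the same lines and positive droop gains.

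Each of $|D\psi|$, $|Dy|$ and $m_e|\bar y|$ is at most $\sqrt{h_e^0/b_e}$. Also $|a_e|\le\chi_0m_e$ by (13), and $\epsilon^2\ell_e\le\epsilon m_e/(4g)$. Using (14) and $\frac12(y_i^2+y_j^2)=\bar y^2+\frac14(Dy)^2$, we obtain, uniformly in $\eta$,

$$h_e+\eta d_e^\star(x_i^2+x_j^2)-h_e^0=b_e\big[(D\psi+a_e\bar y)^2+2\eta\ell_e^2\bar y^2-(D\psi)^2-m_e^2\bar y^2\big]+O(\epsilon)h_e^0.$$

The bracket vanishes if $\ell_e=0$. Otherwise, in the variables $(D\psi,m_e\bar y)$, its matrix is $G-I$ with

$$G=\begin{bmatrix}1&a_e/m_e\\a_e/m_e&(a_e/m_e)^2+1-\chi_0^2\end{bmatrix}.$$

This matrix is positive definite, with determinant $1-\chi_0^2$ and trace at most $2$. Each eigenvalue $\varsigma$ thus satisfies $\varsigma+(1-\chi_0^2)/\varsigma\le2$, that is, $|\varsigma-1|\le\chi_0$. Summing over the lines proves (9).

Now let all terminals have $v_i=1$, and put $\chi_1=\chi_0+C\epsilon$. We may assume $\chi_1<1$. Since $\tilde z_{\mathcal T}=z_{\mathcal T}$, reducing (9) gives

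$$(1-\chi_1)R_0\le R\le(1+\chi_1)R_0,$$

where $R_0$ is the reduction of $H_0$. Because $R_0(\phi,x)=R_0(-\phi,x)$, the second expression in (1) yields $\chi(R)\le\chi_1$. This proves (a) and the upper bound in (b).

*4) Sharpness.* Take a closed polygon in $\Omega$ with vertices $\zeta_0=0,\zeta_1,\dots,\zeta_n=0$, side lengths $l_e>0$, perimeter $\Lambda$, and signed area $\mathcal A=\oint\rho\,d\theta$. The ratio $|\mathcal A|/\Lambda$ can be made arbitrarily close to $g$: join the origin to a nearly optimal polygon, traverse that polygon many times, and return.

Build a path with buses $0,\dots,n$ at the points $\epsilon\zeta_i$ and terminals $0$ and $n$. Set $b_e=1/l_e$ and $\eta=\mu\epsilon^2$, and choose the gains to give equality in (6). Take each difference $D$ in the direction of increasing index. Then $\hat a_e=a_e/\epsilon^2$ does not depend on $\epsilon$, and $\sum_e\hat a_e=-4\mathcal A$.

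Modulo uniform angle shifts, use as coordinates the differences $D\psi$ and $Dy$ on all lines, together with $Z=\epsilon^2y_0$. In these coordinates $\epsilon^2y_i\to Z$ for every $i$ as $\epsilon\to0$. By (14), $H$ converges to the positive definite form

$$\sum_e\frac{(D\psi+\hat a_eZ)^2+(Dy)^2}{l_e}+2\mu\Lambda Z^2.$$

The terminal coordinates are $\Psi=\sum_eD\psi=\phi_n-\phi_0$, $X=\sum_eDy=x_n-x_0$ and $Z=\epsilon^2x_0$. In them, the response converges to

$$\frac{(\Psi-4\mathcal AZ)^2+X^2}{\Lambda}+2\mu\Lambda Z^2.$$

An invertible linear change of the voltage variables does not affect $\chi$. Hence

$$\chi(R)^2\longrightarrow\frac{8(\mathcal A/\Lambda)^2}{8(\mathcal A/\Lambda)^2+\mu}.$$

Letting $|\mathcal A|/\Lambda$ approach $g$ proves (b). ∎

## V. Numerical Example

The mechanism is already visible on a ring. Consider four lines of unit susceptance along which $(\ln V,\theta)$ follows the square

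$$(0,0)\to(-0.1,0)\to(-0.1,-0.1)\to(0,-0.1)\to(0,0).$$

Two lines carry only mismatch and two carry only loading. Set $1/k_{q,i}=\sum_{e\ni i}d_e^\star$ at every bus.

The first line has $e^\gamma\approx1.2202$. By Lemmas 1 and 2, the square reduces to a link $(T(a,1),W)$ with

$$a=2(e^\gamma-1)\tan0.1\approx0.04419,\qquad W\approx\begin{bmatrix}4.496&-0.305\\-0.305&3.623\end{bmatrix}.$$

The shear is about four times the enclosed area, as in the proof of Theorem 2(b). A path of $M$ squares has transport $T(Ma,1)$, although its two ends have the same phasor. Its compliance is

$$W_M=\sum_{i=0}^{M-1}T(ia,1)\,W\,T(ia,1)^\top.$$

Join two terminals by this path and by its mirror image under $\theta\mapsto-\theta$. The result is a ring of $8M$ buses, with magnitudes between $0.90$ and $1$ p.u. and angles within $\pm5.8^\circ$. The transport around the ring is a nonzero shear, so only uniform angle shifts annihilate $H$ and the ring is stable. Mirror symmetry gives $R_{\phi x}=0$, and evaluating the sum gives

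$$R_{x_1x_2}=\frac{2M}{\det W_M}\Big(\frac{M^2-1}6\,a^2W_{22}+aW_{12}-W_{11}\Big).$$

This entry is positive exactly when $M\ge62$. A reactive injection at one terminal then lowers the voltage at the other, which cannot happen in a flat-state grid. For $M=100$, the ratio of the two voltage changes is $-R_{x_1x_2}/R_{x_2x_2}\approx-0.28$. By continuity, the reversal persists when the gains are reduced slightly to create a positive margin.

## VI. Conclusion

For lossless droop-controlled grids, the certificate of [4] constrains the steady-state terminal response no more than stability does. This holds even near the flat state and with identical components. Decoupling is recovered, uniformly in size and topology, once the gain margin dominates the square of the phasor spread, and we have found the sharp constant at this threshold. The grids in Theorem 1 are large, and we have not tried to minimize their size. Describing the responses available with a bounded number of buses, or with lossy lines, remains open.

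## VII. AI Usage Disclosure

This paper was written by an AI system. The values in Section V were evaluated from the closed-form expressions, without simulation.

## Appendix

### A. Proof of Lemma 1

Let the three nodes carry $z,z',z''$, and put $e_1=z'-T_1z$ and $e_2=z''-T_2z'$. Eliminating $z'$ means minimizing $e_1^\top W_1^{-1}e_1+e_2^\top W_2^{-1}e_2$ subject to

$$T_2e_1+e_2=e:=z''-T_2T_1z.$$

By the weighted least-norm formula, the minimum is $e^\top(T_2W_1T_2^\top+W_2)^{-1}e$. ∎

### B. Proof of Lemma 2

We drop the subscript $e$. Since $c\le1$ and $\sqrt{4+q^2}\le1+\sqrt{1+q^2}$, (3) gives $d^\star\ge0$.

We have $w\sqrt{4+q^2}=b(V_i^2+V_j^2)$, $wq=b(V_i^2-V_j^2)$ and $\sqrt{c^{-2}+q^2}=c^{-1}\cosh\gamma$. Hence

$$2bV_i^2+d^\star=\frac wc(1+e^{\gamma}),\qquad 2bV_j^2+d^\star=\frac wc(1+e^{-\gamma}).\tag{15}$$

Summing the reciprocals and taking the ratio gives (5). The right side of the first equation in (5) is strictly decreasing for $d\ge0$, which gives uniqueness.

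Completing the square in (2) yields

$$J=wc\big(\phi_i-\phi_j+t(x_i+x_j)\big)^2-\frac wc(x_i+x_j)^2+2b(V_i^2x_i^2+V_j^2x_j^2).$$

Adding $d^\star(x_i^2+x_j^2)$ and using (15) gives (4). This form is positive semidefinite, and it vanishes exactly when $x_j=e^\gamma x_i$ and $\phi_j=\phi_i+t(1+e^\gamma)x_i$. It is therefore a positive definite form in $z_j-Tz_i$, with $T$ as stated. ∎

### C. Proof of Corollary 1

Let the given grid have matrices $H'\in\mathcal R_k$ and $Y'(s)$. By Theorem 1 and the rescaling that follows it, some certified planar grid with the required state bounds has terminal response $H'$.

Give its terminals the same $k_{p,i}$, $\tau_{\omega,i}$ and $\tau_{v,i}/k_{q,i}$ as the given buses, so that $Y_{\mathcal T}=Y'$. Its terminal transfer matrix is

$$\big[Y'(s)+H_{\mathcal{TT}}-H_{\mathcal{TI}}(H_{\mathcal{II}}+Y_{\mathcal I}(s))^{-1}H_{\mathcal{IT}}\big]^{-1}.$$

At the interior buses, fix $\tau_{\omega,i}$ and let $k_{p,i}\to\infty$ and $\tau_{v,i}\to0$. This does not affect (6), and $Y_{\mathcal I}\to0$ uniformly on the compact set. The bracket converges uniformly to $Y'(s)+H'$, which is invertible there because the given grid is stable. The inverses therefore converge uniformly as well. ∎
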